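# A SHORT PROOF OF STRONG COMPLETENESS FOR CHAIN GRAPH MODELS

Claude

*Autonomous unpublished manuscript*

A *chain graph* (CG), read in the sense of Lauritzen, Wermuth and Frydenberg, displays a list of conditional independency statements. Studený and Bouckaert proved that for every finite CG some strictly positive discrete probability distribution, with suitably chosen finite domains, satisfies these statements and no others. We give a short self-contained proof of their theorem, together with their equivalence of four descriptions of the list.

The construction assigns a separate bit to every visit of a connecting route to a node. Self-intersections of the route then need no analysis, and the required dependence holds because a product of invertible $2\times2$ matrices is invertible.

*Key words and phrases.* Chain graph, conditional independence, moralization, c-separation, superactive route, strong completeness.

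## 1. Introduction

A graphical criterion for conditional independence is *complete* if every statement it rejects fails in some distribution that is Markovian with respect to the graph. It is *strongly complete* if one distribution serves for all rejected statements. Geiger and Pearl obtained such results for directed acyclic graphs [3] and for undirected graphs [4]. Their method is to keep only a connecting path, with a few auxiliary edges, and to build a distribution on this subgraph. A product construction [4] then leads from completeness to strong completeness.

Chain graphs [7] include both classes. Lauritzen [5] and Frydenberg [2] formulated the *moralization criterion* for them, and Studený and Bouckaert [14] proved it strongly complete for strictly positive discrete distributions. They also showed that it agrees with their *c-separation* criterion and with the graphoid and probabilistic closures of an *input list*. The obstacle in their proof is that a connecting route in a CG may be forced to meet itself. They therefore choose a route of minimal complexity, regularize it, classify its self-intersections and compute with seven types of segments.

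Peña [11] later showed that almost all strictly positive Markovian distributions on prescribed nontrivial domains have the required property. A genericity argument of this kind (see Meek [9]) needs one dependent example for each rejected statement, and producing that example is the step simplified here. Peña [12] also proved a Gaussian counterpart, using subgraphs, a polynomial parametrization, the Gaussian theorem for undirected graphs and the characterization of Markov equivalence. The alternative Markov property for CGs, treated in [8], is not considered here.

In this paper no subgraph is chosen. We take any superactive route and put one bit at each of its positions. The variable at a node is the tuple of bits belonging to the visits to that node. The bits then interact as if the route were a path, and a single computation covers all cases.

Several ingredients are borrowed. Van Merwijk, Carey and Everitt [15] split nodes into copies and collect the copies into tuples in a completeness proof for value of information in (directed acyclic) influence diagrams. Superactive routes come from [13, 14], the two-bit potential from [14] and the final product from [4]. Sections 3 and 4 are condensed versions of arguments in [14], proved in full. The contribution is Section 5, which replaces Section 5 and the Appendix of [14].

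Section 2 fixes terminology. Section 3 treats the input list and Section 4 the separation criterion. Section 5 constructs the distribution. The two main theorems are derived in the Conclusions (Section 6). Strong completeness of the moralization criterion does not depend on Section 3.

## 2. Preliminaries

CONVENTION 1. The set $N$ is finite and nonempty. Unions are written by juxtaposition and are performed before set differences. A node is identified with its singleton.

### 2.1. Independency models

Let $T(N)$ be the set of triplets $\langle X,Y|Z\rangle$ of pairwise disjoint subsets of $N$ with $X,Y\neq\varnothing$. A *graphoid* is a subset of $T(N)$ closed under the following rules:

- symmetry: $\langle X,Y|Z\rangle\Rightarrow\langle Y,X|Z\rangle$;
- decomposition: $\langle X,YW|Z\rangle\Rightarrow\langle X,W|Z\rangle$;
- weak union: $\langle X,YW|Z\rangle\Rightarrow\langle X,Y|WZ\rangle$;
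- contraction: $\langle X,Y|WZ\rangle\ \&\ \langle X,W|Z\rangle\Rightarrow\langle X,YW|Z\rangle$;
- intersection: $\langle X,Y|WZ\rangle\ \&\ \langle X,W|YZ\rangle\Rightarrow\langle X,YW|Z\rangle$.

The *graphoid closure* $\mathrm{gr}(L)$ is the least graphoid containing $L$.

A *distribution over* $N$ is the law $P$ of a random vector $(\xi_v)_{v\in N}$ on a product of nonempty finite sets, called *domains*. It is *strictly positive* if every point of the product has positive probability. Its marginal on $A\subset N$ is denoted by $P^A$. We say that $P$ *satisfies* $\langle X,Y|Z\rangle$ if $\xi_X$ and $\xi_Y$ are conditionally independent given $\xi_Z$. We use two textbook facts (see [1] and [6, Section 3.1]).

**(F1)** The triplets satisfied by a strictly positive distribution form a graphoid.

**(F2)** If $P^{XYZ}$ is a function of the variables in $XZ$ times a function of the variables in $YZ$, then $P$ satisfies $\langle X,Y|Z\rangle$.

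### 2.2. Graphical concepts

In our graphs two distinct nodes are joined by at most one edge, which is a *line* $u-v$ or an *arrow* $u\to v$. A *chain* is an ordered partition $B_1,\dots,B_q$ of $N$ into *blocks* such that every line stays within a block and every arrow leads to a later block. A *chain graph* is a graph that has a chain or, equivalently, has no partially directed cycle.

The *components* of a CG are the connected components of the graph formed by its lines. Each lies within one block. The *parents* of a component $C$ are the nodes with an arrow into $C$. The *boundary* $\mathrm{bd}(u)$ consists of the nodes $v$ with $v\to u$ or $v-u$.

A *route* is a sequence $v_0,\dots,v_n$, $n\ge0$, in which consecutive nodes are adjacent. The indices $0,\dots,n$ are its *positions*. It is a *path* if its nodes are distinct, and it is *descending* if every step is $v_{i-1}\to v_i$ or $v_{i-1}-v_i$. Given $Z\subset N$, a route is *hit* if it contains a node of $Z$, and *free* otherwise.

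The set $\mathrm{an}(A)\supset A$ consists of the nodes from which a descending path leads to $A$. The set $A$ is *ancestral* if $\mathrm{an}(A)=A$. An ancestral set is a union of components and contains their parents.

### 2.3. Graphical representation of independency models

From now on $G$ is a CG over $N$. For ancestral $A$, the *moral graph* $G_A^{mor}$ is the undirected graph over $A$ in which two distinct nodes are adjacent if they are adjacent in $G$ or are parents of a common component $C\subset A$.

A triplet is *represented according to the moralization criterion*, written $\langle X,Y|Z\rangle_G^{mor}$, if for $A=\mathrm{an}(XYZ)$ there is no free path from $X$ to $Y$ in $G_A^{mor}$. In that case, taking for $U$ the nodes reachable from $X$ by free paths in $G_A^{mor}$, we get a partition

$$A=U\cup V\cup Z,\qquad X\subset U,\quad Y\subset V,\qquad\text{with no edge of }G_A^{mor}\text{ between }U\text{ and }V.\tag{2.1}$$

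A distribution is *$G$-Markovian* if it satisfies all triplets represented according to this criterion.

## 3. Input list

Fix a chain $\mathcal B$ for $G$. For $u\in B_k$ put $\mathrm{dom}(u)=B_1\cup\dots\cup B_k$. The *input list* $L_G^{\mathcal B}$ consists of those triplets

$$\langle u,\ \mathrm{dom}(u)\setminus \mathrm{bd}(u)u\ |\ \mathrm{bd}(u)\rangle,\qquad u\in N,$$

whose second entry is nonempty.

**LEMMA 3.1.** *Every triplet of $L_G^{\mathcal B}$ is represented according to the moralization criterion.*

PROOF. The set $A=\mathrm{dom}(u)$ is ancestral, and no arrow leads from $u$ into it. Hence the nodes adjacent to $u$ in $G_A^{mor}$ are exactly those of $\mathrm{bd}(u)$. □

**LEMMA 3.2.** *If $\langle X,Y|Z\rangle_G^{mor}$, then $\langle X,Y|Z\rangle\in\mathrm{gr}(L_G^{\mathcal B})$.*

PROOF. For disjoint nonempty $U,V\subset A$, let $[U,V]_A$ mean that $\langle U,V|A\setminus UV\rangle\in\mathrm{gr}(L_G^{\mathcal B})$. As in the undirected case [10], repeated use of intersection and symmetry shows that

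$$[u,v]_A\ \text{ for all }u\in U,\ v\in V\quad\Longrightarrow\quad[U,V]_A.\tag{3.1}$$

We claim that $[u,v]_A$ holds whenever $A$ is ancestral and $u,v\in A$ are distinct and nonadjacent in $G_A^{mor}$. The lemma follows from the claim by applying (3.1) to the partition (2.1) and then using decomposition and symmetry.

The claim is proved by induction on $|A|$. Choose a component $C\subset A$ in the last block that meets $A$. Every $w\in C$ has $\mathrm{bd}(w)\subset A\subset\mathrm{dom}(w)$. Decomposition, weak union and symmetry, applied to the input triplet of $w$, therefore give

$$[x,w]_A\quad\text{whenever }w\in C\text{ and }x\in A\setminus w\text{ is not adjacent to }w\text{ in }G.\tag{3.2}$$

This settles the claim if $u$ or $v$ lies in $C$.

Otherwise both lie in the ancestral set $S=A\setminus C$. They are not both parents of $C$, so we may assume that $u$ is not a parent. Then $u$ is adjacent in $G$ to no node of $C$, and (3.2) and (3.1) put $\langle u,C|S\setminus u\rangle$ in the closure. Since $G_S^{mor}$ is a subgraph of $G_A^{mor}$, the induction hypothesis puts $\langle u,v|S\setminus uv\rangle$ there too. Contraction gives $\langle u,Cv|S\setminus uv\rangle$, and weak union gives $[u,v]_A$. □

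## 4. Separation criterion

### 4.1. Active and superactive routes

The arrows of a route divide it into *sections*, its maximal subroutes without arrows. A section is identified with its interval of positions, so distinct sections may share nodes but never positions. The nodes of a section lie in one component.

Every section has a left and a right end, even if it has only one position. An end is a *head* if the adjoining edge of the route is an arrow pointing into the section. Otherwise it is a *tail*; in particular, both ends of the whole route are tails. The node at a tail is a *tail-terminal*. A section with two heads is *head-to-head*. A *slide* to $u$ is a path $p\to w_1-\dots-w_k=u$ with $k\geq1$.

A route is *active* with respect to $Z$ if each of its sections is of one of the following kinds:

- (a) head-to-head, with a node in $\mathrm{an}(Z)$;
- (b) not head-to-head, and free;
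- (c) not head-to-head, and hit, with a free slide in $G$ to each of its tail-terminals.

A triplet is *represented according to the separation criterion*, written $\langle X,Y|Z\rangle_G^{sep}$, if no route from $X$ to $Y$ is active with respect to $Z$. This is the c-separation of [14].

A route is *superactive* with respect to $Z$ if its head-to-head sections are hit and all its other sections are free.

### 4.2. From a moral path to a superactive route

**LEMMA 4.1.** *If $\neg\langle X,Y|Z\rangle_G^{mor}$, then $\neg\langle X,Y|Z\rangle_G^{sep}$.*

PROOF. Put $A=\mathrm{an}(XYZ)$ and take a free path from $X$ to $Y$ in $G_A^{mor}$. Replace each of its edges $\{u,v\}$ that is absent from $G$ by a route $u\to w_1-\dots-w_k\leftarrow v$ within $A$. The result is a route in $G$ from $X$ to $Y$ which stays in $A$ and in which only head-to-head sections can be hit. Among all routes with these properties choose one, $\rho$, with the fewest head-to-head sections.

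Suppose that a head-to-head section $\sigma$ of $\rho$ has no node in $\mathrm{an}(Z)$. Then its nodes lie in $\mathrm{an}(X)$ or in $\mathrm{an}(Y)$. Reversing $\rho$ and interchanging $X$ and $Y$ if necessary, assume the latter. Follow $\rho$ up to the first position of $\sigma$, and continue along a descending path to $Y$. This path stays in $A$, is free, and contributes no head-to-head section. The sections before $\sigma$ are unchanged, so the new route contradicts the choice of $\rho$. Hence every section of $\rho$ is of kind (a) or (b). □

**LEMMA 4.2.** *If a route is active with respect to $Z$, then some route with the same end nodes is superactive with respect to $Z$.*

PROOF. We repair the offending sections one at a time. No repair changes any other section.

If $\sigma$ is a free section of kind (a), take a shortest descending path from one of its nodes $u$ to $Z$. At an occurrence of $u$ in $\sigma$, insert this path followed by its reverse. The section containing the turning point is head-to-head and hit. Every other section replacing $\sigma$ is free and has a tail on the side facing the turning point.

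If $\sigma$ is of kind (c), then at each tail-terminal $u$ use a free slide to insert

$$u=w_k-\dots-w_1\leftarrow p\to w_1-\dots-w_k=u.$$

This prolongs $\sigma$ to a hit head-to-head section. Each insertion creates two further sections, both free and neither head-to-head. □

## 5. Completeness of the separation criterion

### 5.1. Outline of the method

We associate a distribution with an arbitrary route. Each position carries a bit, consecutive bits are coupled, and the weights are normalized section by section. The distribution is $G$-Markovian for every route (Lemma 5.1). If the route is superactive, its first and last bits are dependent given the variables in $Z$ (Lemma 5.2).

### 5.2. Construction of a Markovian distribution

We use the following stochastic matrix, indexed by $\{0,1\}$, and its matrix powers:

$$R=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad R^k=\frac12\begin{pmatrix}1+3^{-k}&1-3^{-k}\\1-3^{-k}&1+3^{-k}\end{pmatrix},\quad k\ge1.\tag{5.1}$$

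Let $\rho:v_0,\dots,v_n$ be a route in $G$, and let $s=(s_0,\dots,s_n)\in\{0,1\}^{n+1}$. For a section $\sigma$, let $\{l,\dots,r\}$ be the interval obtained by extending $\sigma$ by one position at each head. Put

$$f_\sigma=\prod_{i=l+1}^{r}R(s_{i-1},s_i),\qquad c_\sigma=\sum_{(s_i)_{i\in\sigma}}f_\sigma .$$

The rows and columns of $R$ sum to one. Hence $c_\sigma=2$ if $\sigma$ has no head, $c_\sigma=1$ if it has one head, and $c_\sigma=R^{r-l}(s_l,s_r)$ if it is head-to-head. Every step of $\rho$ occurs in exactly one $f_\sigma$. Thus

$$Q(s):=\prod_\sigma\frac{f_\sigma}{c_\sigma}=\text{const}\cdot\frac{\prod_{i=1}^nR(s_{i-1},s_i)}{\prod_{\sigma\text{ head-to-head}}R^{r-l}(s_l,s_r)},\tag{5.2}$$

where the constant is positive and $l,r$ depend on $\sigma$. Define the variable at a node $v\in N$ by

$$\xi_v=(s_i:\ v_i=v).$$

A node not visited by $\rho$ gets a one-point domain. The map $s\mapsto(\xi_v)_{v\in N}$ only regroups coordinates, so it is a bijection onto the product of the domains. Let $P_\rho$ be $Q$ regarded as a function on that product.

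**LEMMA 5.1.** *For every route $\rho$ in $G$, the function $P_\rho$ is a strictly positive $G$-Markovian distribution over $N$.*

PROOF. Positivity is clear. Let $A$ be ancestral. The nodes of a section lie either all in $A$ or all outside $A$. Sum $Q$ over the bits of the sections outside $A$, one section at a time, taking sections in later blocks of a chain first.

A bit of such a section $\sigma$ occurs in another factor $f_\tau/c_\tau$ only if an arrow of $\rho$ leads from $\sigma$ to $\tau$. Then $\tau$ lies outside $A$ and in a later block, so its factor has already been removed. The summation for $\sigma$ therefore involves only $f_\sigma/c_\sigma$ and gives 1. Consequently

$$P_\rho^A=\prod_{\sigma\text{ within }A}\frac{f_\sigma}{c_\sigma}.\tag{5.3}$$

For $A=\varnothing$ this says that $P_\rho$ sums to one.

Each nonconstant factor in (5.3) is either some $R(s_{i-1},s_i)$, where $v_{i-1},v_i\in A$ are adjacent in $G$, or some $1/R^{r-l}(s_l,s_r)$, where $v_l,v_r$ are parents of one component contained in $A$. In both cases it depends on the variables at two nodes that are equal or adjacent in $G_A^{mor}$.

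Now let $\langle X,Y|Z\rangle_G^{mor}$, and take $A,U,V$ from (2.1). No factor involves both $U$ and $V$. By (F2), $P_\rho$ satisfies $\langle U,V|Z\rangle$, and hence $\langle X,Y|Z\rangle$. □

EXAMPLE 5.1. Let $G$ consist of the edges of the route

$$a\to c-d-e\leftarrow b\to g\leftarrow d\to f$$

from [14, Example 4.1], and let $Z=\{c,e,g\}$. The route is superactive, although no path from $a$ to $f$ is active. The node $d$ is visited twice and carries $\xi_d=(s_2,s_6)$. Every other node carries one bit, and

$$Q(s)=\frac18\cdot\frac{\prod_{i=1}^7R(s_{i-1},s_i)}{R^4(s_0,s_4)\,R^2(s_4,s_6)}.$$

### 5.3. Main lemma

**LEMMA 5.2.** *Let $\langle X,Y|Z\rangle\in T(N)$, and let $\rho$ be a route from $X$ to $Y$ that is superactive with respect to $Z$. Then $P_\rho$ does not satisfy $\langle X,Y|Z\rangle$.*

PROOF. Put $I=\{i:v_i\in Z\}$ and consider the $2\times2$ matrix

$$M(x,y)=Q(s_0=x,\ s_n=y,\ s_i=0\text{ for all }i\in I).$$

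The condition on $I$ specifies one value of $\xi_Z$, while $s_0$ is a function of $\xi_X$ and $s_n$ is a function of $\xi_Y$. If $P_\rho$ satisfied the triplet, $M$ would therefore have rank one. We show that $M$ is invertible.

Let $0=k_0<\dots<k_m=n$ be the positions outside the head-to-head sections. None belongs to $I$, because $\rho$ is superactive. Two head-to-head sections cannot be consecutive, since the arrow between them points into only one. So the positions strictly between $k_{j-1}$ and $k_j$, if there are any, form a single head-to-head section.

Group the factors on the right of (5.2) by the intervals $\{k_{j-1},\dots,k_j\}$. In the $j$th group set the bits in $I$ to zero and sum over the other inner bits. This leaves a $2\times2$ matrix $M_j$ indexed by the two end bits. Summation over $s_{k_1},\dots,s_{k_{m-1}}$ is then matrix multiplication:

$$M=\text{const}\cdot M_1M_2\cdots M_m.$$

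Fix $j$ and write $l=k_{j-1}$, $r=k_j$. If $r=l+1$, then $M_j=R$, which is invertible.

Otherwise $l$ and $r$ enclose a head-to-head section, and this section is hit. Let $i_1<\dots<i_h$, $h\geq1$, be its positions in $I$. Then

$$M_j(x,y)=\gamma\cdot R^{\,i_1-l}(x,0)\cdot\frac1{R^{\,r-l}(x,y)}\cdot R^{\,r-i_h}(0,y),$$

where $\gamma=\prod_{\nu=1}^{h-1}R^{\,i_{\nu+1}-i_\nu}(0,0)>0$. By (5.1), the matrix with entries $1/R^{r-l}(x,y)$ has the form $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\alpha\end{smallmatrix}\right)$ with $0<\alpha<\beta$, so it is invertible. The matrix $M_j$ arises from it by multiplying rows and columns by positive numbers.

Thus every $M_j$ is invertible, and so is $M$. □

### 5.4. Completeness result

**CONSEQUENCE 5.1.** *If $\neg\langle X,Y|Z\rangle_G^{sep}$, then some strictly positive $G$-Markovian distribution over $N$ does not satisfy $\langle X,Y|Z\rangle$.*

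PROOF. Lemma 4.2 supplies a superactive route $\rho$ from $X$ to $Y$. By Lemmas 5.1 and 5.2, $P_\rho$ is as required. □

## 6. Conclusions

### 6.1. Main results

The following are Theorems 7.1 and 7.2 of [14].

**THEOREM 6.1** (equivalence of criteria). *For a CG $G$ over $N$, a chain $\mathcal B$ for $G$ and a triplet $t\in T(N)$, these conditions are equivalent:*

- *(i) the moralization criterion represents $t$ in $G$;*
- *(ii) the separation criterion represents $t$ in $G$;*
- *(iii) $t\in\mathrm{gr}(L_G^{\mathcal B})$;*
- *(iv) every strictly positive distribution over $N$, with any finite domains, that satisfies all triplets of $L_G^{\mathcal B}$ also satisfies $t$.*

PROOF. Lemma 3.2 gives (i)⇒(iii), and (F1) gives (iii)⇒(iv). If (ii) fails, the distribution from Consequence 5.1 violates $t$, and by Lemma 3.1 it satisfies $L_G^{\mathcal B}$. Hence (iv)⇒(ii). Finally, Lemma 4.1 gives (ii)⇒(i). □

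**THEOREM 6.2** (strong completeness). *For every CG $G$ over $N$ there are finite domains and a strictly positive distribution on their product that satisfies a triplet of $T(N)$ if and only if the triplet is represented in $G$, according to either criterion.*

PROOF. By Theorem 6.1 it suffices to consider the moralization criterion. For each triplet that it does not represent, Lemma 4.1 and Consequence 5.1 give a strictly positive $G$-Markovian distribution violating that triplet. Add to this finite family the uniform distribution on $\{0,1\}^N$, which satisfies every triplet. Let $\xi^1,\dots,\xi^K$ be independent random vectors with these laws, and put

$$\eta_v=(\xi_v^1,\dots,\xi_v^K),\qquad v\in N.$$

The law of $\eta$ is strictly positive, and each of its domains has at least two points.

Given any value of $\eta_Z$, the pairs $(\xi_X^k,\xi_Y^k)$, $k=1,\dots,K$, are independent, and each has its conditional law given the corresponding value of $\xi_Z^k$. Hence the law of $\eta$ satisfies $\langle X,Y|Z\rangle$ if and only if the law of every $\xi^k$ does. This happens exactly for the represented triplets. □

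### 6.2. Discussion

The proof uses no result from the literature beyond (F1) and (F2). The saving comes from allowing several bits at a node. With one bit per node, different visits of a route share a variable, and their interference has to be controlled. That is the purpose of the choice of a subgraph, the regularization and the segment analysis in [14]. With one bit per visit there is no interference. The characteristic $\kappa$ of [14] corresponds to $\det M$, and its decomposition along segments becomes the multiplicativity of the determinant.

The extra bits cost nothing in Theorems 6.1 and 6.2. Neither theorem prescribes the domains, and the final product enlarges them in [14] as well. We do not, however, recover the intermediate fact [14, Consequence 5.2] that a single unrepresented triplet can be violated by a *binary* strictly positive Markovian distribution. Nor do we recover the refinement to prescribed domains in [11].

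### 6.3. Open questions

Can the bits at a node be merged into one by a comparably short argument? That would extend the simplification to the two refinements just mentioned. One may also ask whether one bit per visit gives short completeness proofs for other graphical models whose separation criteria are stated in terms of routes.
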